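\documentclass[british]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage{babel}

\newcommand{\R}{\mathbb{R}}
\newcommand{\setX}{\mathbb{X}}
\newcommand{\setY}{\mathbb{Y}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\M}{\mathcal{M}(V)}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\ass}{\mbox{$\mathbb{P}$-a.s.}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\title{Stability in weighted norms for nonlinear filters with heavy-tailed observations: a sharp integral test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
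\maketitle

\begin{abstract}
\citet{GW} proved that nonlinear filters driven by ergodic observations forget their initial distribution exponentially fast in $V$-norm, under drift and local Doeblin conditions and integrability assumptions on the log-likelihood. We replace the integrability assumptions by a strictly weaker integral test, and relate the admissible growth of test functions to the tails of the observations. The test is exact: whenever it fails, there is a model in the class whose outputs from two initial conditions become asymptotically singular along a subsequence. For contracting autoregressions observed in Gaussian noise, a logarithmic moment of the observations takes the place of a second moment, and we give an example in which it is also necessary. We further lower the probability threshold $2/3$ in the theorem of Gerber and Whiteley to its optimal value, $1/2$.

\textit{Keywords:} Nonlinear filtering, model mis-specification, heavy tails, random environment, $V$-norm
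\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\setX$ and $\setY$ be Polish spaces. A hidden Markov model is specified by a Markov kernel $f$ on $\setX$, which governs an unobserved signal, and by densities $g(x,\cdot)>0$ on $\setY$, which govern the observation made when the signal is at $x$. An initial distribution $\lambda$ and a data sequence $y=(y_0,y_1,\ldots)$ determine the \emph{filters}, which are the probability measures
\[
\Pi_0^\lambda(y,\dd x)\propto g(x,y_0)\lambda(\dd x),\qquad
\Pi_n^\lambda(y,\dd x)\propto g(x,y_n)\int\Pi_{n-1}^\lambda(y,\dd x')f(x',\dd x).
\]
We ask whether the influence of $\lambda$ dies out when the data come from a stationary ergodic process $Y$, which need have no connection with $f$ and $g$. Distances are measured in the norms $\|\mu\|_V:=\sup_{|\varphi|\leq V}|\mu(\varphi)|$, where $V\geq1$. The choice $V\equiv1$ gives the total variation norm $\|\cdot\|_{\tv}$, in which mutually singular probability measures are at distance $2$.

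Some models forget whatever the data. This is so when $f$ is uniformly mixing \citep{AZ}, and for stable linear signals with log-concave likelihoods \citep{Whiteley2021}. When the data are generated by the model, ergodicity of the signal suffices for stability without a rate \citep{vanHandel}. For nonlinear, non-compact and mis-specified models, the principal tools are drift conditions and local Doeblin sets. Following \citet{KV}, they were used to prove forgetting in total variation by \citet{Douc2009}, \citet{Douc2010} and \citet{Douc2012}. \citet{GW} then treated unbounded test functions, showing that for some $\rho<1$,
\begin{equation}\label{eq:front}
\rho^{-n}\|\Pi_n^\lambda(Y,\cdot)-\Pi_n^{\tilde\lambda}(Y,\cdot)\|_V\to0,\quad\ass
\end{equation}

The last four papers compare the weight of a signal path with that of paths confined to reference sets. At each step the comparison loses a factor $Z$ which depends on the data, and the averages of $\log Z$ are required to stay bounded. For an ergodic signal observed in Gaussian noise this leads to the condition $\E[|Y_0|^2]<\infty$. Data with heavy-tailed outliers, a basic form of mis-specification, are therefore excluded.

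The purpose of this article is to find the moment condition that is really needed. It takes the form
\begin{equation}\label{eq:testfront}
\int_0^\infty\frac{\P(\log Z>s)}{\kappa^{-1}(s)}\,\dd s<\infty,
\end{equation}
where $\kappa$ records how fast the local Doeblin constants deteriorate. As $\kappa^{-1}(s)\to\infty$, this is always weaker than $\E[\log Z]<\infty$. For linear $\kappa$ it says that $\E[\log^+\log Z]<\infty$. Theorem \ref{thm:main} derives exponential forgetting from \eqref{eq:testfront} and contains \eqref{eq:front} as a special case. Theorem \ref{thm:sharp} shows that \eqref{eq:testfront} cannot be weakened, even if no rate is asked for.

In place of a single comparison over the whole time horizon, we modify the signal path on many separate intervals, chosen according to the path. Enlarging a region until the energy inside it outweighs a boundary term is an idea from the superstability estimates of \citet{Ruelle}. For recent work in that vein see \citet{PV}, who obtain tightness for spin systems with rapidly growing boundary conditions. Here the idea is combined with a Vitali covering argument, which requires no independence of the observations. The final passage to forgetting uses the two-copy method of \citet{KV} and \citet{Douc2009}.

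Section \ref{sec:generic} sets out the framework, states the results and compares them with earlier work. Section \ref{sec:discussion} applies them to state-space models. The main proofs occupy Section \ref{sec:proofs}.

\section{Nonnegative kernels in a heavy-tailed random environment}\label{sec:generic}

\subsection{Definitions and assumptions}

We adopt the framework of \citet{GW}. Let $(\Omega,\mathcal F,\P)$ be a complete probability space and $\theta$ a measurable map of $\Omega$ into itself. Subsets of $\setX$ and functions on $\setX$ are understood to be Borel. Let $Q^\omega(x,\dd z)$ be a nonnegative kernel on $\setX$, jointly measurable in $(\omega,x)$, such that almost surely $Q^\omega(x,\setX)>0$ for all $x$. Put $Q_n^\omega:=Q^\omega Q^{\theta\omega}\cdots Q^{\theta^{n-1}\omega}$.

Fix $V:\setX\to[1,\infty)$, and let $\M$ be the set of probability measures $\nu$ with $\nu(V)<\infty$. The objects of study are
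\[
\eta_{\nu,n}^\omega:=\frac{\nu Q_n^\omega}{\nu Q_n^\omega(\setX)},\qquad\nu\in\M.
\]
Fix also a function $W:\setX\to[0,\infty)$ with sublevel sets $C_d:=\{W\leq d\}$, a non-empty set $D\subseteq C_1$, an event $K\in\mathcal F$ and an integer $m\geq1$. Define
\begin{equation}\label{eq:Z}
\Upsilon(\omega):=\sup_{x\in\setX}e^{W(x)\ind_K(\omega)}\frac{Q^\omega V(x)}{V(x)},\qquad
\Psi(\omega):=\inf_{x\in D}Q^\omega(x,D),\qquad Z:=\frac{\Upsilon}{\Psi}.
\end{equation}
These are measurable by completeness \citep[Corollary 2.13]{Crauel}. On $K$, finiteness of $\Upsilon$ is a multiplicative drift condition. We have $Z\geq1$, because $\Psi\inf_DV\leq\Upsilon V(x)$ for all $x\in D$.

\begin{defn}
A \emph{gauge} is a continuous, strictly increasing function $\kappa:[1,\infty)\to[1,\infty)$ with $\kappa(d)\geq d$. Its inverse is extended by $\kappa^{-1}(s):=1$ for $0\leq s\leq\kappa(1)$, and we set
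\[
\Phi(t):=\int_0^t\frac{\dd s}{\kappa^{-1}(s)},\qquad t\geq0.
\]
\end{defn}

Our assumptions, for some gauge $\kappa$, are as follows.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B:erg} The map $\theta$ is measure-preserving and ergodic.
\item\label{B:local} For every $d\geq1$ we have $V\leq e^{\kappa(d)}$ on $C_d$, and
\[
Q_m^\omega(x,A)\leq e^{\kappa(d)}Q_m^\omega(x',A),\qquad\omega\in K,\quad x,x'\in C_d,\quad A\subseteq C_d.
\]
\item\label{B:K} $\gamma:=\P(K\cap\theta^{-m}K)/(m+1)>0$.
\item\label{B:test} Almost surely $\Upsilon<\infty$ and $\Psi>0$, and $\E[\Phi(\log Z)]<\infty$.
\end{enumerate}
By Fubini's theorem, the expectation in \ref{B:test} is the integral in \eqref{eq:testfront}. One may think of $\Phi(t)$ as the number of time steps affected by an outlier with $\log Z=t$.

Let $\mathcal C$ be the class of concave, nondecreasing functions $\psi:[0,\infty)\to[0,\infty)$ with $\psi(t)\leq t$. Its members are subadditive, and $\Phi$ is one of them. The weights
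\[
V_\psi:=\exp\psi(\log V),\qquad\psi\in\mathcal C,
\]
range from the constant $1$ to $V$ itself.

\subsection{Instances of the general setup}

Let $\Omega=\setY^{\mathbb N}$ carry the completed law of the observations, with coordinate process $Y$ and shift $\theta$. The choice
\begin{equation}\label{eq:filters}
\nu(\dd x)\propto g(x,Y_0)\lambda(\dd x),\qquad Q^\omega(x,\dd z)=f(x,\dd z)g(z,Y_1)
\end{equation}
gives $\eta_{\nu,n}^\omega=\Pi_n^\lambda(Y,\cdot)$. The choice $\nu=\lambda$, $Q^\omega(x,\dd z)=g(x,Y_0)f(x,\dd z)$ gives the prediction filters. The exceptional null sets below do not depend on $\nu$, so $\nu$ may depend on $\omega$, as it does in \eqref{eq:filters}.

\subsection{Statements of the main results}

\begin{thm}\label{thm:main}
Assume \ref{B:erg}--\ref{B:test}. There is a constant $\rho\in(0,1)$, depending only on $\kappa$, $\gamma$ and the law of $Z$, with the following properties.
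\begin{enumerate}[label=(\roman*)]
\item Almost surely, for all $\nu,\tilde\nu\in\M$,
\[
\lim_{n\to\infty}\rho^{-n}\sup_{|\varphi|\leq V}\frac{|\eta_{\nu,n}^\omega(\varphi)-\eta_{\tilde\nu,n}^\omega(\varphi)|}{1+\eta_{\nu,n}^\omega(|\varphi|)}=0.
\]
\item If $\psi\in\mathcal C$ and $\E[\psi(\log Z)]<\infty$, then almost surely, for all $\nu,\tilde\nu\in\M$,
\[
\lim_{n\to\infty}\rho^{-n}\|\eta_{\nu,n}^\omega-\eta_{\tilde\nu,n}^\omega\|_{V_\psi}=0.
\]
\end{enumerate}
\end{thm}

Part (ii) always covers total variation and the $V_\Phi$-norm, and it covers the $V$-norm when $\E[\log Z]<\infty$. Proposition \ref{prop:dichotomy} below shows that the condition on $\psi$ is needed. The next theorem concerns \ref{B:test} and \ref{B:K}.

\begin{thm}\label{thm:sharp}
\begin{enumerate}[label=(\roman*)]
\item Let $\kappa$ be a gauge, and let $T_1,T_2,\ldots$ be i.i.d.\ with values in $[0,\infty)$ and $\E[\Phi(T_1)]=\infty$. There is a kernel $Q$ on $\mathbb Z\setminus\{0\}$, driven by the shift of this sequence, which satisfies \ref{B:erg}--\ref{B:K} with $V\equiv1$, $K=\Omega$, $m=1$ and gauge $4\kappa$, such that $\log Z\leq T_1+4$ and
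\[
\limsup_{n\to\infty}\|\eta_{\delta_1,n}^\omega-\eta_{\delta_{-1},n}^\omega\|_{\tv}=2,\quad\ass
\]
\item There is a kernel satisfying assumptions (A1)--(A4) of \citet{GW}, recalled below, with $\P(K)=1/2$ and $V\equiv1$, such that for some $\nu,\tilde\nu$ we have $\limsup_n\|\eta_{\nu,n}^\omega-\eta_{\tilde\nu,n}^\omega\|_{\tv}\geq1$ with positive probability.
\end{enumerate}
\end{thm}

Replacing $\kappa$ by $4\kappa$ replaces $\Phi(t)$ by $4\Phi(t/4)\in[\Phi(t),4\Phi(t)]$, and so leaves the test unchanged. Adding a constant to $\log Z$ does not affect it either. Thus part (i) is a converse to Theorem \ref{thm:main} for every order of growth of the gauge and every tail.

Theorem \ref{thm:main} rests on two propositions. The first controls moments.

\begin{prop}\label{prop:moment}
Assume \ref{B:erg}--\ref{B:test}, and let $\psi\in\mathcal C$ satisfy $\E[\psi(\log Z)]<\infty$. Then almost surely $n^{-1}\log\eta_{\nu,n}^\omega(V_\psi)\to0$ for all $\nu\in\M$.
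\end{prop}

The second is a finite-time bound along a single environment. Call $\omega$ \emph{regular} if its orbit visits $K\cap\theta^{-m}K$ infinitely often and if, at every point of the orbit, $\Upsilon<\infty$, $\Psi>0$ and $Q(x,\setX)>0$ for all $x$. Under our assumptions almost every $\omega$ is regular. For regular $\omega$ we have $0<\nu Q_n^\omega(\setX)\leq\nu Q_n^\omega(V)<\infty$, so $\eta_{\nu,n}^\omega$ is well defined.

Let $\tau_1$ be the first $i\geq0$ with $\theta^i\omega\in K\cap\theta^{-m}K$. Put $\sigma_j:=\tau_j+m$, and let $\tau_{j+1}$ be the first such $i$ exceeding $\sigma_j$. Define
\begin{gather*}
N_n:=\#\{j:\sigma_j<n\},\qquad t_i:=\log Z(\theta^i\omega),\qquad
\Lambda_\nu:=\log^+\frac{\nu(V)\prod_{i<\sigma_1}\Psi(\theta^i\omega)}{\nu Q_{\sigma_1}^\omega(D)},\\
\alpha_d:=\Phi(d)/d,\qquad\Phi_d(t):=\Phi(t)\wedge\alpha_dt,\qquad\rho_d:=1-e^{-2\kappa(d)},\\
\Gamma_{\nu,n}(d):=84\Big(\sum_{i=0}^{n-1}\Phi_d(t_i)+\alpha_d(\Lambda_\nu+2n)\Big).
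\end{gather*}
Note that $\Phi_d\in\mathcal C$, that $\Phi_d=\Phi$ on $[d,\infty)$, and that $\alpha_d\to0$ as $d\to\infty$.

\begin{prop}\label{prop:forget}
Assume \ref{B:local}. Let $\omega$ be regular, $\nu,\tilde\nu\in\M$, $d\geq6\kappa(1)$ and $n\geq1$. If $\Gamma_{\nu,n}(d)\vee\Gamma_{\tilde\nu,n}(d)\leq N_n/4$, then for every function $U$ with $1\leq U\leq V$,
\[
\|\eta_{\nu,n}^\omega-\eta_{\tilde\nu,n}^\omega\|_U\leq3\rho_d^{N_n/2}\big(\eta_{\nu,n}^\omega(U)+\eta_{\tilde\nu,n}^\omega(U)\big).
\]
\end{prop}

\subsubsection*{Comparison with \citet{GW}}

In that paper $C$ is a local Doeblin set if
\[
\epsilon_C^-(\omega)\mu_C^\omega(A)\leq Q^\omega(x,A)\leq\epsilon_C^+(\omega)\mu_C^\omega(A),\qquad x\in C,\quad A\subseteq C,
\]
where $\mu_C^\omega$ is a probability measure on $C$ and $\epsilon_C^\pm\in(0,\infty)$ almost surely. Its Theorem 1 gives exponential forgetting in $V$-norm under the following hypotheses.
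\begin{enumerate}[label=(A\arabic*)]
\item Assumption \ref{B:erg} holds.
\item $\E[\log^+\sup_x(QV/V)(x)]<\infty$.
\item $\E[\log^-\inf_{x\in D_0}Q(x,D_0)]<\infty$ for some set $D_0$.
\item There are $K\in\mathcal F$, $\underline d\geq0$ and an unbounded function $W_0\geq0$ such that, for each $d\geq\underline d$, the set $C=\{W_0\leq d\}$ is local Doeblin, $\inf_K\epsilon_C^-/\epsilon_C^+>0$, $V$ is bounded on $C$, $Q^\omega V\leq e^{-W_0}V$ outside $C$ for $\omega\in K$, and
\begin{equation}\label{eq:GWint}
\E\big[\log^-\big(\epsilon_C^-\mu_C(C\cap D_0)\big)\big]<\infty.
\end{equation}
\item $\P(K)>2/3$.
\end{enumerate}
Even in this integrable setting, Theorem \ref{thm:main} gives more.

\begin{cor}\label{cor:GW}
Exponential forgetting in $V$-norm holds for all $\nu,\tilde\nu\in\M$ under (A1), (A2) and (A4), with \eqref{eq:GWint} required for $d=\underline d$ only, provided that $\P(K\cap\theta^{-1}K)>0$. In particular $\P(K)>1/2$ suffices.
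\end{cor}

\begin{proof}
Remove from $K$ the null set on which the constants $\epsilon^\pm$ of some set $\{W_0\leq\underline d+k\}$, $k=1,2,\ldots$, are zero or infinite. Take $m=1$, $W=(W_0-\underline d)^+$ and $D=\{W_0\leq\underline d\}$. For each integer $k\geq1$, both inequalities of \ref{B:local} hold on $C_k$, and hence on its subsets, with a finite constant $c_k$ in place of $\kappa(k)$. So \ref{B:local} holds for any gauge with $\kappa(d)\geq c_{\lceil d\rceil}$. Moreover $\Upsilon\leq1\vee\sup(QV/V)$ and $\Psi\geq\epsilon_D^-$, whence $\E[\log Z]<\infty$. Apply Theorem \ref{thm:main}(ii) with $\psi(t)=t$.
\end{proof}

Gerber and Whiteley single out the need for \eqref{eq:GWint} at all levels $d$ as the main respect in which their hypotheses exceed those of \citet{Douc2009}. The corollary removes it. By Theorem \ref{thm:sharp}(ii), the constant $1/2$ is optimal.

\subsubsection*{Comparison with \citet{Douc2009} and later work}

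For total variation, a frequency of good observations above $1/2$ is already sufficient in Theorem 1 of \citet{Douc2009}, and $m$-step local Doeblin sets appear in \citet{Douc2012}. The local hypotheses in these papers differ somewhat from \ref{B:local}, so their results are not formally special cases of ours. Both, however, bound the averages of logarithms of the likelihood: see conditions (13)--(14) of the former and (7) of the latter. \citet{Douc2010} let the local Doeblin sets move with the data, and impose similar conditions on the resulting constants.

Weighted-norm results for positive semigroups are given by \citet{Bansaye} in the time-homogeneous case, and by \citet{Whiteley2013} and \citet{DHJ} under hypotheses which are uniform in time. \citet{Ligonniere} treats ergodic products of positive operators by means of a Doeblin-type minorisation. We know of no earlier result deriving forgetting from drift and local Doeblin conditions when $\E[\log Z]=\infty$.

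\section{Discussion}\label{sec:discussion}

We first work out the test for the autoregressive signals considered by \citet{Douc2009} and \citet{GW}. We then show that the resulting moment conditions are necessary in a simple scalar model. In this section $M$ denotes a finite constant which does not depend on the data and may change from line to line.

\subsection{A nonlinear state-space model}

Let $\setX=\R^p$, and let $f$ be the kernel of
\[
X_{n+1}=X_n+b(X_n)+\Sigma(X_n)\xi_n,
\]
where the $\xi_n$ are independent standard Gaussian vectors. Assume:
\begin{enumerate}[label=(E\arabic*)]
\item\label{E:drift} $|x+b(x)|\leq|x|-c|x|^r+c'$ for all $x$, where $r\in(0,1]$ and $c,c'>0$;
\item\label{E:noise} the eigenvalues of $\Sigma(x)\Sigma(x)^T$ lie in a fixed interval $[\varsigma_-^2,\varsigma_+^2]\subset(0,\infty)$;
\item\label{E:obs} $Y$ is stationary and ergodic, and $\sup_xg(x,Y_0)<\infty$ almost surely.
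\end{enumerate}
The likelihood $g>0$ is otherwise arbitrary. With $D$ the unit ball and $|D|$ its volume, put
\[
L(y):=\log\frac{\sup_xg(x,y)}{|D|^{-1}\int_Dg(x,y)\,\dd x}\geq0.
\]

\begin{prop}\label{prop:ssm}
Assume \ref{E:drift}--\ref{E:obs}, and let $V(x)=\exp(\varepsilon|x|^{1+r})$, where $\varepsilon\in(0,1]$ is small enough in terms of $c$ and $\varsigma_+$. Suppose that
\[
\E[\log(1+L(Y_0))]<\infty\quad\text{if }r=1,\qquad\E[L(Y_0)^{1-r}]<\infty\quad\text{if }r<1.
\]
Then there is $\rho<1$ such that, for each $\psi\in\mathcal C$ with $\E[\psi(L(Y_0))]<\infty$, almost surely
\[
\rho^{-n}\|\Pi_n^\lambda(Y,\cdot)-\Pi_n^{\tilde\lambda}(Y,\cdot)\|_{V_\psi}\to0\quad\text{for all }\lambda,\tilde\lambda\in\M.
\]
\end{prop}

\begin{proof}
We use \eqref{eq:filters} with $K=\Omega$, $m=1$ and $W(x)=\varepsilon c|x|^{2r}/4$. Take $\varepsilon c\leq4$, so that $D\subseteq C_1$. Assumptions \ref{B:erg} and \ref{B:K} are immediate, and the measure $\nu$ in \eqref{eq:filters} lies in $\M$ by \ref{E:obs}.

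Put $u=|x+b(x)|$ and $v=\varsigma_+|\xi_0|$. By the mean value theorem,
\[
(u+v)^{1+r}\leq u^{1+r}+2u^rv+2v^{1+r}\leq u^{1+r}+\tfrac c4u^{2r}+\big(\tfrac4c+2\big)v^2+2.
\]
For large $|x|$ we have $u\leq|x|-c|x|^r/2$, and so $u^{1+r}+cu^{2r}/4\leq|x|^{1+r}-c|x|^{2r}/4$. Also $u$ is bounded on bounded sets. Hence $fV\leq Me^{-W}V$ as soon as $\varepsilon(4/c+2)\varsigma_+^2<1/2$, and then $\Upsilon\leq M\sup_xg(x,Y_1)$.

By \ref{E:drift} and \ref{E:noise}, the transition density satisfies
\[
M^{-1}\exp\{-M(|x|^2+|z|^2)\}\leq f(x,z)\leq M.
\]
Thus $\Psi\geq M^{-1}\int_Dg(z,Y_1)\dd z$, and $\log Z\leq L(Y_1)+M$. On $C_d$ we have $|x|^2\leq Md^{1/r}$. The likelihood cancels in the ratio of the densities of $Q^\omega(x,\cdot)$ and $Q^\omega(x',\cdot)$, so \ref{B:local} holds with $\kappa(d)=Md^{1/r}$. For this gauge $\Phi(t)$ is of order $\log t$ if $r=1$, and of order $t^{1-r}$ if $r<1$. This gives \ref{B:test}, and Theorem \ref{thm:main} applies.
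\end{proof}

Consider additive Gaussian noise, $g(x,y)\propto\exp(-|y-h(x)|^2/2\beta^2)$, with any measurable $h$. Then $L(y)\leq M(1+|y|^2)$. Where the earlier results use $\E[|Y_0|^2]<\infty$, we need only $\E[|Y_0|^{2(1-r)}]<\infty$ if $r<1$, and only
\[
\E[\log^+|Y_0|]<\infty
\]
if $r=1$. In the latter case the choice $\psi(t)=k\log(1+t/k)$ shows that the logarithmic moment suffices for test functions of any polynomial growth. If in addition $\E[|Y_0|^q]<\infty$ for some $q\in(0,2)$, then $\psi(t)=t\wedge kt^{q/2}$ admits test functions growing like $\exp(A|x|^q)$, for every $A$.

\subsection{Stability with a logarithmic moment but not without}

In the next model only the modulus of the signal is observed. A large enough outlier at time $n$ makes it very likely, under the posterior, that the signal has stayed far from the origin since time $1$. The filter then reproduces the initial sign.

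\begin{prop}\label{prop:dichotomy}
Let $a\in(0,1)$, and consider the filters of the scalar model
\[
X_{n+1}=aX_n+\xi_n,\qquad g(x,y)\propto\exp\{-(y-|x|)^2/2\},
\]
run on i.i.d.\ nonnegative data $Y$. Let $V(x)=\exp(\varepsilon x^2)$ be as in Proposition \ref{prop:ssm}, let $\psi\in\mathcal C$, and put $\mu_n:=\Pi_n^{\delta_1}(Y,\cdot)-\Pi_n^{\delta_{-1}}(Y,\cdot)$. Almost surely:
\begin{enumerate}[label=(\roman*)]
\item if $\E[\log^+Y_0+\psi(Y_0^2)]<\infty$, then $\|\mu_n\|_{V_\psi}\to0$ exponentially fast;
\item if $\E[\log^+Y_0]=\infty$, then $\limsup_n\|\mu_n\|_{\tv}=2$;
\item if $\E[\psi(Y_0^2)]=\infty$, then $\limsup_n\|\mu_n\|_{V_\psi}=\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
Part (i) is a case of Proposition \ref{prop:ssm}. For the rest, fix $n$ and the data. Let $\sE$ denote expectation under the posterior law of $(X_1,\ldots,X_n)$ given $X_0=1$. Put $R_i=|X_i|$, $v_i=v:=1/(2+a^2)$ for $i<n$, and $v_n=1/2$. Summing over the signs shows that $(R_1,\ldots,R_n)$ has density proportional to
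\[
\prod_{i=1}^n\cosh(aR_{i-1}R_i)\exp\Big(Y_iR_i-\frac{R_i^2}{2v_i}\Big)
\]
on $(0,\infty)^n$. Given the moduli, the variables $\sgn(X_{i-1}X_i)$ are independent with means $\tanh(aR_{i-1}R_i)$. The two filters are reflections of each other, so testing against $\sgn(x)U(x)$ gives, for any even weight $U$,
\begin{equation}\label{eq:tanh}
\|\mu_n\|_U\geq2\,\sE\Big[U(R_n)\prod_{i=1}^n\tanh(aR_{i-1}R_i)\Big].
\end{equation}

Multiplying a density by a nonnegative nondecreasing function and renormalising increases it in stochastic order. The factors $\cosh(aR_{i-1}R_i)$ and $e^{Y_iR_i}$ are nondecreasing in each variable, and monotonicity in one variable survives integration over the others. Therefore:
\begin{enumerate}[label=(\alph*)]
\item each of $R_1,\ldots,R_n$ stochastically dominates $|\mathcal N(0,1/3)|$;
\item $R_n$ dominates $\mathcal N(Y_n/2,1/2)$;
\item for $1\leq i<n$, given $R_{i+1},\ldots,R_n$, the variable $R_i$ dominates $|\mathcal N(avR_{i+1},v)|$.
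\end{enumerate}

For (ii), let $\beta=av/2<1$. By the Borel--Cantelli lemma, $Y_n\geq4\beta^{-2n}$ infinitely often. Take such an $n$. By (b) and Chebyshev's inequality, $R_n<Y_n/4$ has probability at most $(Y_n/4)^{-2}$. By (c), $R_i<\beta R_{i+1}$ has conditional probability at most $(\beta R_{i+1})^{-2}$. Considering the largest $i\geq1$ with $R_i<\beta^{-n-i}$, we see that the probability of there being such an index is at most $n\beta^{2n}$. By \eqref{eq:tanh},
\[
\|\mu_n\|_{\tv}\geq2(1-n\beta^{2n})\big(\tanh(a\beta^{-n})\big)^n,
\]
and the right-hand side tends to $2$.

For (iii), the bound $\tanh u\geq(u\wedge1)/2$ and (a) give $\sE[\log\tanh(aR_{i-1}R_i)]\geq-M$. By (b) and concavity,
\[
\sE[\psi(\varepsilon R_n^2)]\geq\psi(\varepsilon Y_n^2/4)/2\geq\varepsilon\psi(Y_n^2)/8.
\]
Jensen's inequality in \eqref{eq:tanh} now yields $\log\|\mu_n\|_{V_\psi}\geq\varepsilon\psi(Y_n^2)/8-Mn$. Finally, $\limsup_n\psi(Y_n^2)/n=\infty$ by the Borel--Cantelli lemma.
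\end{proof}

\subsection{Concluding remarks}

Stationarity has a limited role. Proposition \ref{prop:forget} is deterministic, and the proof of Theorem \ref{thm:main}(i) uses only
\[
\liminf_{n\to\infty}\frac{N_n}n>0,\qquad\lim_{d\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i<n}\Phi_d(t_i)=0.
\]
It therefore applies to any individual data sequence with these two properties.

We have not tried to optimise $\rho$. Also, Theorem \ref{thm:sharp}(i) concerns the class of all kernels with a given gauge, and a particular model may tolerate heavier tails. We do not know whether the exponent $1-r$ in Proposition \ref{prop:ssm} is optimal among autoregressions when $r<1$.

\section{Proofs and auxiliary results}\label{sec:proofs}

\subsection{Preliminaries}\label{sec:prelims}

In Sections \ref{sec:prelims}--\ref{sec:proofmain} we assume \ref{B:local}, fix a regular $\omega$ and omit it from the notation. Multiplying a kernel by a positive constant affects neither $\eta_{\nu,n}$ nor \ref{B:local}, so we work with
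\[
P_i:=Q^{\theta^i\omega}/\Psi(\theta^i\omega),\qquad P_{i,k}:=P_iP_{i+1}\cdots P_{k-1}.
\]
Let $\mathcal K:=\{i:\theta^i\omega\in K\}$. The times $\tau_1<\sigma_1<\tau_2<\sigma_2<\cdots$ all belong to $\mathcal K$. Put $H(x):=\kappa(1\vee W(x))$, so that $V\leq e^H$. From \eqref{eq:Z},
\begin{gather}
P_iV\leq\exp\{t_i-W\ind_{\mathcal K}(i)\}V,\label{eq:drift}\\
P_{i,k}(x,D)\geq1,\qquad x\in D,\quad i\leq k.\label{eq:stay}
\end{gather}

\begin{lemma}\label{lem:basic}
Let $i\in\mathcal K$, $k\geq i+m$, $x\in\setX$ and $x'\in D$. Then
\begin{gather}
P_{i,k}(x,D)\geq e^{-H(x)},\label{eq:enter}\\
e^{-(H(x)\vee H(z))}P_{i,i+m}(x,\dd z)\leq P_{i,i+m}(x',\dd z).\label{eq:leave}
\end{gather}
Moreover $\Lambda_\nu<\infty$ for every $\nu\in\M$.
\end{lemma}

\begin{proof}
Apply \ref{B:local} with $d=1\vee W(x)$ and $A=D$ to obtain $P_{i,i+m}(x,D)\geq e^{-H(x)}P_{i,i+m}(x',D)$. Together with \eqref{eq:stay} this gives \eqref{eq:enter}.

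For \eqref{eq:leave}, fix $\delta>0$ and partition $\setX$ into the sets
\[
A_l=\{z:H(x)+l\delta\leq H(x)\vee H(z)<H(x)+(l+1)\delta\},\qquad l\geq0.
\]
If $\kappa(d)=H(x)+(l+1)\delta$, then $C_d$ contains $x$, $x'$ and $A_l$. By \ref{B:local}, the inequality \eqref{eq:leave} holds on $A_l$ up to a factor $e^\delta$. Sum over $l$ and let $\delta\to0$.

Finally, $\nu P_{0,\tau_1}$ is a nonzero measure, so $\nu P_{0,\sigma_1}(D)>0$ by \eqref{eq:enter}.
\end{proof}

Now fix $n$ with $N:=N_n\geq1$, and note that $N\leq n/2$. For $\nu\in\M$ and $1\leq U\leq V$, define a probability measure on paths, with expectation $\sE_\nu^U$, by
\[
\sP_\nu^U(\dd x_{0:n}):=\frac{U(x_n)}{\nu P_{0,n}(U)}\,\nu(\dd x_0)\prod_{i=0}^{n-1}P_i(x_i,\dd x_{i+1}).
\]
For a given path, set
\[
w_j:=W(x_{\tau_j})+W(x_{\sigma_j}),\qquad J_d:=\#\{1\leq j\leq N:w_j>d\}.
\]
The aim of this subsection is to bound $J_d$.

By a \emph{system} we mean a possibly empty collection of pairs of integers $(a_l,b_l)$ in $[1,N]$ with $a_l+2\leq b_l<a_{l+1}$. A system is determined by its set of endpoints, so there are at most $2^N$ systems. For a pair $(a,b)$ put
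\[
E_{a,b}:=\sum_{a<j<b}w_j,\qquad B_{a,b}:=\kappa(1\vee w_a\vee w_b),\qquad S_{a,b}:=\sum_{i=\sigma_a}^{\sigma_b-1}t_i,
\]
and $\Delta_{a,b}:=E_{a,b}-3B_{a,b}-S_{a,b}$. The next lemma is proved by re-routing the path through $D$ between the times $\sigma_a$ and $\sigma_b$.

\begin{lemma}\label{lem:surgery}
For every system, $\sE_\nu^U\big[\exp\sum_l\Delta_{a_l,b_l}\big]\leq1$.
\end{lemma}

\begin{proof}
For a pair $(a,b)$ of the system,
\[
\Delta_{a,b}\leq\Delta':=E_{a,b}-2H(x_{\sigma_a})-\big(H(x_{\tau_b})\vee H(x_{\sigma_b})\big)-S_{a,b},
\]
and $\Delta'$ depends only on $x_{\sigma_a},\ldots,x_{\sigma_b}$. With $x_{\sigma_a}=x$, define the kernel
\[
R_{a,b}(x,A):=\int e^{\Delta'}\ind_A(x_{\sigma_b})\prod_{i=\sigma_a}^{\sigma_b-1}P_i(x_i,\dd x_{i+1}).
\]
By \eqref{eq:leave}, whatever the value of $x_{\tau_b}$,
\[
\int_Ae^{-(H(x_{\tau_b})\vee H(z))}P_{\tau_b,\sigma_b}(x_{\tau_b},\dd z)\leq I(A):=\inf_{x'\in D}P_{\tau_b,\sigma_b}(x',A).
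\]
The times which occur in $E_{a,b}$ are distinct elements of $\mathcal K$ lying strictly between $\sigma_a$ and $\tau_b$. Inserting the factor $V(x_{\tau_b})\geq1$, iterating \eqref{eq:drift} and using $t_i\geq0$, we get
\[
\int e^{E_{a,b}}\prod_{i=\sigma_a}^{\tau_b-1}P_i(x_i,\dd x_{i+1})\leq e^{S_{a,b}}V(x)\leq e^{S_{a,b}+H(x)}.
\]
Since $\sigma_a\in\mathcal K$ and $\tau_b>\sigma_{a+1}>\sigma_a+m$, we may apply \eqref{eq:enter} to conclude that
\[
R_{a,b}(x,A)\leq e^{-H(x)}I(A)\leq P_{\sigma_a,\tau_b}(x,D)\,I(A)\leq P_{\sigma_a,\sigma_b}(x,A).
\]
The time intervals $[\sigma_{a_l},\sigma_{b_l}]$ are disjoint. The expectation in the statement is thus at most
\[
\frac{\nu P_{0,\sigma_{a_1}}R_{a_1,b_1}P_{\sigma_{b_1},\sigma_{a_2}}R_{a_2,b_2}\cdots(U)}{\nu P_{0,n}(U)}\leq1.\qedhere
\]
\end{proof}

The function $\Phi$ enters through the following deterministic covering lemma.

\begin{lemma}\label{lem:cover}
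Let $d\geq6\kappa(1)$. For any $w_1,\ldots,w_N\geq0$ there is a system such that $6B_{a_l,b_l}\leq E_{a_l,b_l}$ for every $l$, and
\[
J_d\leq14\,\Phi_d\Big(\sum_{j=1}^Nw_j\Big)+35\sum_l\Phi_d(E_{a_l,b_l}).
\]
\end{lemma}

\begin{proof}
Fix $j$ with $w_j>d$, and let $r^*(j)=j\wedge(N+1-j)$. For $1\leq r\leq r^*(j)$ put $e_r=\sum_{|i-j|<r}w_i$, so that $e_r>d$. Let $r(j)$ be the least $r\in\{1,\ldots,r^*(j)-1\}$ for which
\begin{equation}\label{eq:stop}
6\kappa(1\vee w_{j-r}\vee w_{j+r})\leq e_r,
\end{equation}
and let $r(j)=r^*(j)$ if there is none.

Suppose that $1\leq r<r(j)$, and put $u=\kappa^{-1}(e_r/6)$. Since $e_r/6>\kappa(1)$ and \eqref{eq:stop} fails, we have $w_{j-r}\vee w_{j+r}>u$, and so $e_{r+1}\geq e_r+u$. Also $u\leq\kappa(u)=e_r/6$, whence $(e_r+u)/7\leq e_r/6$. Therefore
\[
\Phi(e_{r+1}/7)-\Phi(e_r/7)\geq\int_{e_r/7}^{(e_r+u)/7}\frac{\dd s}{\kappa^{-1}(s)}\geq\frac17.
\]
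As $\Phi(e_1/7)\geq\Phi(1/7)=1/7$, summation over $r$ gives
\begin{equation}\label{eq:radius}
r(j)\leq7\Phi(e_{r(j)})=7\Phi_d(e_{r(j)}).
\end{equation}

If $r(j)=r^*(j)$, then $j\wedge(N+1-j)\leq7\Phi_d(\sum_iw_i)$. At most $14\Phi_d(\sum_iw_i)$ indices are of this kind.

To each remaining index $j$ with $w_j>d$ attach the interval $[j-r(j),j+r(j)]\subseteq[1,N]$. Go through these intervals in order of decreasing radius, keeping each one which is disjoint from all those already kept. The kept intervals $[a_l,b_l]$, of radii $r_l$, form a system, and $6B_{a_l,b_l}\leq E_{a_l,b_l}$ by \eqref{eq:stop}. Every interval meets a kept interval of at least the same radius, so its centre lies within $2r_l$ of the centre of some $[a_l,b_l]$. By \eqref{eq:radius}, the number of centres is at most
\[
\sum_l(4r_l+1)\leq5\sum_lr_l\leq35\sum_l\Phi_d(E_{a_l,b_l}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:occupation}
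For $d\geq6\kappa(1)$, $\nu\in\M$ and $1\leq U\leq V$,
\[
\sP_\nu^U\big(J_d>\Gamma_{\nu,n}(d)\big)\leq e^{-n}.
\]
\end{lemma}

\begin{proof}
Put $\Delta_*:=\sum_{j\leq N}w_j-\sum_{i<n}t_i-\Lambda_\nu$. By \eqref{eq:drift} and $U\leq V$,
\[
\sE_\nu^U\Big[\exp\sum_{j\leq N}w_j\Big]\leq\frac{\nu(V)\exp\sum_{i<n}t_i}{\nu P_{0,n}(U)}.
\]
By \eqref{eq:stay} the denominator is at least $\nu P_{0,\sigma_1}(D)$, so $\sE_\nu^U[e^{\Delta_*}]\leq1$.

Let $G\geq0$ be the maximum of $\Delta_*$ and of the sums $\sum_l\Delta_{a_l,b_l}$ over all systems. Lemma \ref{lem:surgery} gives $\sE_\nu^U[e^G]\leq2^N+1\leq e^n$. Hence $\sP_\nu^U(G>2n)\leq e^{-n}$.

Now fix a path and take the system of Lemma \ref{lem:cover}. Every subcollection of it is a system, so $\sum_l\Delta_{a_l,b_l}^+\leq G$. From $6B_{a_l,b_l}\leq E_{a_l,b_l}$ we obtain $E_{a_l,b_l}\leq2S_{a_l,b_l}+2\Delta_{a_l,b_l}^+$. The function $\Phi_d$ is nondecreasing, subadditive and bounded by $\alpha_dt$, and the sums $S_{a_l,b_l}$ involve disjoint sets of times. It follows that
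\begin{align*}
\sum_l\Phi_d(E_{a_l,b_l})&\leq2\sum_{i<n}\Phi_d(t_i)+2\alpha_dG,\\
\Phi_d\Big(\sum_{j\leq N}w_j\Big)&\leq\sum_{i<n}\Phi_d(t_i)+\alpha_d(\Lambda_\nu+G).
\end{align*}
By Lemma \ref{lem:cover}, $J_d\leq\Gamma_{\nu,n}(d)$ whenever $G\leq2n$.
\end{proof}

The last lemma collects what we need from the ergodic theorem.

\begin{lemma}\label{lem:ergodic}
Assume \ref{B:erg}--\ref{B:test}, and put $\gamma_d:=84(\E[\Phi_d(\log Z)]+2\alpha_d)$. Then $\gamma_d\to0$ as $d\to\infty$. Almost surely, for all integers $d\geq1$, all $\nu\in\M$ and all $\delta\in(0,1]$,
\[
\lim_{n\to\infty}\frac{\Gamma_{\nu,n}(d)}n=\gamma_d,\qquad\liminf_{n\to\infty}\frac{\#\mathcal J_{n,\delta}}n\geq\delta\gamma,
\]
where $\mathcal J_{n,\delta}:=\{j:\tau_j\geq(1-\delta)n,\ \sigma_j<n\}$. In particular $\liminf_nN_n/n\geq\gamma$.
\end{lemma}

\begin{proof}
We have $\Phi_d\leq\Phi$ and $\Phi_d\to0$ pointwise, so $\gamma_d\to0$ by dominated convergence. The first limit follows from Birkhoff's theorem and the finiteness of $\Lambda_\nu$. Again by Birkhoff's theorem, the orbit of $\omega$ makes $\delta(m+1)\gamma n+o(n)$ visits to $K\cap\theta^{-m}K$ during the time interval $[(1-\delta)n+m,\,n-m-1]$. Each of these times lies in a block $[\tau_j,\sigma_j]$ with $j\in\mathcal J_{n,\delta}$, and a block contains $m+1$ integers.
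\end{proof}

\subsection{Proof of Proposition \ref{prop:moment}}

\begin{proof}
Let $\omega$ be regular, satisfy the conclusions of Lemma \ref{lem:ergodic}, and be such that $n^{-1}\sum_{i<n}\psi(t_i)\to\E[\psi(\log Z)]$. Put $U=V_\psi$. Fix $\delta\in(0,1)$ and an integer $d\geq6\kappa(1)$ with $\gamma_d<\delta\gamma$.

For large $n$ we have $\Gamma_{\nu,n}(d)<\#\mathcal J_{n,\delta}$. By Lemma \ref{lem:occupation}, with $\sP_\nu^U$-probability at least $1/2$ some $j\in\mathcal J_{n,\delta}$ has $w_j\leq d$. Thus
\begin{equation}\label{eq:half}
\frac12\leq\sum_{j\in\mathcal J_{n,\delta}}\sP_\nu^U(x_{\tau_j}\in C_d)
=\sum_{j\in\mathcal J_{n,\delta}}\frac{\nu P_{0,\tau_j}(\ind_{C_d}P_{\tau_j,n}U)}{\nu P_{0,n}(U)}.
\end{equation}
Let $s=2\kappa(d)+\sum_{(1-\delta)n\leq i<n}t_i$. For $j\in\mathcal J_{n,\delta}$ and $x\in C_d$, \eqref{eq:drift} and \eqref{eq:enter} give
\[
P_{\tau_j,n}V(x)\leq e^{s-\kappa(d)}\leq e^sP_{\tau_j,n}(x,\setX).
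\]
Since $\psi(u)\leq\psi(s)+(u-s)^+$, we have $U\leq e^{\psi(s)}(1+e^{-s}V)$. Hence $P_{\tau_j,n}U(x)\leq2e^{\psi(s)}P_{\tau_j,n}(x,\setX)$ on $C_d$, and each term in \eqref{eq:half} is at most $2e^{\psi(s)}/\eta_{\nu,n}(U)$. By subadditivity of $\psi$,
\[
0\leq\log\eta_{\nu,n}(U)\leq\log(4n)+2\kappa(d)+\sum_{(1-\delta)n\leq i<n}\psi(t_i).
\]
So $\limsup_nn^{-1}\log\eta_{\nu,n}(U)\leq\delta\,\E[\psi(\log Z)]$, and $\delta$ was arbitrary.
\end{proof}

\subsection{Proof of Proposition \ref{prop:forget}}

Up to \eqref{eq:twocopy}, the argument is a version of that of \citet{KV} and \citet{Douc2009}. The weight $U$ is absorbed into the path measure.

\begin{proof}
The hypothesis implies that $N=N_n\geq1$. Let $|\varphi|\leq U$, and put
\[
F_n(z,z'):=\varphi(z)-\varphi(z'),\qquad F_i:=(P_{i,n}\otimes P_{i,n})F_n.
\]
Each $F_i$ is antisymmetric and bounded in modulus by a multiple of $V\otimes V$, and
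\[
\eta_{\nu,n}(\varphi)-\eta_{\tilde\nu,n}(\varphi)=\frac{(\nu\otimes\tilde\nu)(F_0)}{\nu P_{0,n}(\setX)\,\tilde\nu P_{0,n}(\setX)}.
\]

Fix $j\leq N$ and write $P=P_{\tau_j,\sigma_j}$. For $x,x'\in C_d$, let $\mu$ and $\mu'$ be the restrictions of $P(x,\cdot)$ and $P(x',\cdot)$ to $C_d$. By \ref{B:local},
\[
0\leq\mu'-e^{-\kappa(d)}\mu\leq\rho_d\,\mu'.
\]
By antisymmetry $(\mu\otimes\mu)(F_{\sigma_j})=0$. We may therefore subtract $e^{-\kappa(d)}\mu\otimes\mu$ from $P(x,\cdot)\otimes P(x',\cdot)$ without changing the integral of $F_{\sigma_j}$. This gives
\[
|F_{\tau_j}(x,x')|\leq\iint\rho_d^{\ind\{x,x',z,z'\in C_d\}}|F_{\sigma_j}(z,z')|\,P(x,\dd z)P(x',\dd z'),
\]
and the same inequality is trivial if $x$ or $x'$ lies outside $C_d$.

Use this bound on each block $[\tau_j,\sigma_j]$, the bound $|F_i|\leq(P_i\otimes P_i)|F_{i+1}|$ at all other steps, and $|F_n(z,z')|\leq U(z)+U(z')$ at the end. A pair of paths with counts $J_d$ and $J_d'$ collects at least $\ell:=(N-J_d-J_d')^+$ factors $\rho_d$. Hence
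\begin{equation}\label{eq:twocopy}
|\eta_{\nu,n}(\varphi)-\eta_{\tilde\nu,n}(\varphi)|\leq
\eta_{\nu,n}(U)\,(\sE_\nu^U\otimes\sE_{\tilde\nu}^1)[\rho_d^\ell]
+\eta_{\tilde\nu,n}(U)\,(\sE_\nu^1\otimes\sE_{\tilde\nu}^U)[\rho_d^\ell].
\end{equation}
By Lemma \ref{lem:occupation} and the hypothesis, under either product measure $\ell\geq N/2$ outside an event of probability at most $2e^{-n}$. Since $\rho_d>e^{-2}$, both expectations are at most $\rho_d^{N/2}+2e^{-n}\leq3\rho_d^{N/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

\begin{proof}
Choose an integer $d\geq6\kappa(1)$ with $\gamma_d<\gamma/4$, and then constants $\rho_d^{\gamma/2}<\rho_*<\rho<1$. These choices depend only on $\kappa$, $\gamma$ and the law of $Z$. By Lemma \ref{lem:ergodic} and Proposition \ref{prop:forget}, the following holds almost surely. For all $\nu,\tilde\nu\in\M$ and all large $n$,
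\begin{equation}\label{eq:final}
\|\eta_{\nu,n}-\eta_{\tilde\nu,n}\|_U\leq\rho_*^n\big(\eta_{\nu,n}(U)+\eta_{\tilde\nu,n}(U)\big)\quad\text{whenever }1\leq U\leq V.
\end{equation}
Taking $U=V_\psi$ and applying Proposition \ref{prop:moment} proves (ii).

For (i), let $|\varphi|\leq V$ and take $U=1\vee|\varphi|$. Once $\rho_*^n\leq1/3$, testing \eqref{eq:final} against $U$ itself gives $\eta_{\tilde\nu,n}(U)\leq2\eta_{\nu,n}(U)$. Then
\[
|\eta_{\nu,n}(\varphi)-\eta_{\tilde\nu,n}(\varphi)|\leq3\rho_*^n\big(1+\eta_{\nu,n}(|\varphi|)\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}[Proof of part (i)]
Define $s_1=1$ and $s_{k+1}=s_k+\kappa^{-1}(s_k)$. On $\setX=\mathbb Z\setminus\{0\}$ put $W(x)=\kappa^{-1}(s_{|x|})$ and $D=\{1\}$. Then $s_k\geq k$, $W(1)=1$, and $W(k)$ is nondecreasing and unbounded in $k\geq1$. Let
\[
q(x,z)=e^{-W(x)}\Big[\ind\{z=x+\sgn x\}+e^{-2s_{|z|}}\ind\{xz>0\}+e^{-3s_{|z|}}\ind\{xz<0\}\Big].
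\]
We call the first term a \emph{climb} and the other two \emph{jumps}. Note that $\sum_zq(x,z)\leq2e^{-W(x)}\leq1$. With $\omega=(T_1,T_2,\ldots)$ and $\ell_i:=\min\{k\geq1:3s_{k+1}>T_i\}$, set
\[
Q^\omega(x,\{z\})=q(x,z)\exp\big(-T_1\ind\{|z|<\ell_1\}\big).
\]

We have $\Upsilon\leq2$ and $\Psi\geq e^{-3-T_1}$, so $\log Z\leq T_1+4$. If $x,z\in C_d$, then $s_{|z|}\leq\kappa(d)$ and $e^{-4\kappa(d)}\leq q(x,z)\leq1$. The penalty involving $T_1$ does not depend on $x$, so \ref{B:local} holds with gauge $4\kappa$. Assumptions \ref{B:erg} and \ref{B:K} are clear.

Since $\Phi(s_1)=1$ and $\Phi(s_{k+1})-\Phi(s_k)\leq1$, we have $\Phi(T_1)\leq3\Phi(s_{\ell_1+1})\leq3(\ell_1+1)$. Thus $\E[\ell_1]=\infty$, and by the Borel--Cantelli lemma $\ell_n\geq2n$ infinitely often. Almost surely, then, there is a sequence of times $n$ along which $\ell_n-n\to\infty$ and
\begin{equation}\label{eq:record}
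\ell_n-n\geq2\vee\max_{i\leq n}(\ell_i-i).
\end{equation}

Fix such an $n$ and a level $k\geq\ell_n$, and put $k_i=k-n+i$. By \eqref{eq:record}, $k_i\geq\ell_i$ for $1\leq i\leq n$. Expand $Q_n^\omega(1,\{\pm k\})$ as a sum over sequences of climbs and jumps. As $k>n+1$, each sequence contains a jump. If the last jump is step $i$, the path occupies $\pm k_i,\ldots,\pm k_n$ at times $i,\ldots,n$, and pays no penalty at these times. Its final climbs have weight $\exp(s_{k_i}-s_k)$.

The first $i$ steps have total weight at most $\exp(-1-2s_{k_i})$, because the kernels are sub-Markov and $W\geq1$. For $i=1$ the weight is exactly $\exp(-1-2s_{k_1})$ if the endpoint is $k$, and $\exp(-1-3s_{k_1})$ if it is $-k$. Put $A_k=\exp(-1-s_k-s_{k_1})$. Using $s_{k_i}-s_{k_1}\geq(i-1)W(k_1)$, we obtain
\[
Q_n^\omega(1,\{k\})\geq A_k,\qquad
Q_n^\omega(1,\{-k\})\leq A_k\Big(e^{-s_{k_1}}+\sum_{i\geq2}e^{-(i-1)W(k_1)}\Big).
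\]
Since $k_1>\ell_n-n$, the bracket tends to zero along our sequence, uniformly in $k\geq\ell_n$.

Paths ending below level $\ell_n$ pay the last penalty, and $T_n\geq3s_{\ell_n}$. So
\[
Q_n^\omega(1,\{z:|z|<\ell_n\})\leq e^{-3s_{\ell_n}}\leq e^{1-s_{\ell_n}}A_{\ell_n}.
\]
It follows that $\eta_{\delta_1,n}^\omega(\{z>0\})\to1$ along the sequence. By symmetry $\eta_{\delta_{-1},n}^\omega(\{z<0\})\to1$ along it too.
\end{proof}

The second example embeds the condensation phenomenon of the house-of-cards model of \citet{Kingman} in an environment of period two.

\begin{proof}[Proof of part (ii)]
Let $\Omega=\{0,1\}$ carry the uniform measure, let $\theta$ exchange its two points, and take $K=\{0\}$. Let $\setX$ consist of distinct points $u_k,v_k$, $k\geq1$, with $W_0(u_k)=0$ and $W_0(v_k)=k$. Let $\pi$ be the probability measure with $\pi(u_k)=\pi(v_k)\propto k^{-3}$. For $\varepsilon\in(0,1)$ define
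\begin{align*}
Q^0(u_k,\cdot)&=\delta_{v_k}+\varepsilon\pi,&Q^0(v_k,\cdot)&=e^{-k}\varepsilon\pi,\\
Q^1(u_k,\cdot)&=\varepsilon\pi,&Q^1(v_k,\cdot)&=e^{-1/k}\delta_{u_k}+\varepsilon\pi.
\end{align*}
For transitions within $\{W_0\leq d\}$, only the point masses with $k\leq d$ contribute. On this set both kernels therefore lie between two positive multiples of $\pi$. Also $Q^0(v_k,\setX)\leq e^{-W_0(v_k)}$. So (A1)--(A4) hold with $V\equiv1$, $\underline d=0$ and $D_0=\{W_0=0\}$.

Write $R=Q^0Q^1=R_0+R_1$, where $R_0(u_k,\cdot)=e^{-1/k}\delta_{u_k}$ and $R_0(v_k,\cdot)=0$. Since $\pi Q^1\leq2\pi$, we have $0\leq R_1(x,\cdot)\leq3\varepsilon\pi$ for all $x$. Let $\nu$ be $\pi$ conditioned on $A=\{u_k:k\text{ even}\}$, and put
\[
M_n=\nu R^n(\setX),\qquad m_n=\nu R_0^n(\setX)=\nu R_0^n(A),\qquad p_n=\pi R_0^n(\setX).
\]
The sums of $k^{-3}e^{-n/k}$ over even $k$ and over odd $k$ are each bounded above and below by positive multiples of $(n+1)^{-2}$. The same is thus true of $m_n$ and $p_n$. Consequently $\sum_{j<n}m_jp_{n-1-j}\leq c\,m_n$, with $c$ independent of $n$ and $\varepsilon$.

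Decomposing $R^n$ according to the last factor $R_1$ gives
\[
M_n\leq m_n+3\varepsilon\sum_{j<n}M_jp_{n-1-j}.
\]
If $\varepsilon\leq1/(12c)$, induction yields $M_n\leq4m_n/3$, and so $\eta_{\nu,2n}^0(A)\geq3/4$ for all $n$. Let $\tilde\nu$ be $\pi$ conditioned on $\{u_k:k\text{ odd}\}$. For $\varepsilon$ small enough, the same argument gives $\eta_{\tilde\nu,2n}^0(A)\leq1/4$. Hence $\|\eta_{\nu,2n}^0-\eta_{\tilde\nu,2n}^0\|_{\tv}\geq1$ for all $n$.
\end{proof}

\end{document}
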